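\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newcommand{\Un}{\mathcal U_n}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hp}{\widehat p}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\tD}{\widetilde D}

\title{A Short Proof of Asymptotic Linearity for Cross-Fitted Cox Regression with Validated Failure Indicators\\[0.5em]
\large Orthogonal Remainders, Direct Inversion, and Covariate Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When failure indicators are verified for only part of a cohort, a Cox model can be fitted with cross-fitted pseudo-events in their place. Hait (2026) showed that the resulting estimator is asymptotically linear under a product-rate condition on two nuisance functions. That proof uses Donsker bounds for the risk sets, a nuisance-replacement lemma, a Hoeffding decomposition, and a separate consistency theorem. We give a proof that needs none of these. Once an explicit drift is removed, the score differs from its linear approximation by a sum of small subject-level terms that are exactly orthogonal within each fold. One second-moment calculation therefore handles both the nuisance estimates and the empirical risk sets. Consistency and the expansion then follow from a single equation. The argument is self-contained, and the only limit theorem it uses is the strong law of large numbers. For bounded covariates we obtain the theorem for every approximate root. For unbounded covariates, where the product rate is known to be insufficient, the same proof gives a necessary and sufficient condition.
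\end{abstract}

\section{Introduction}

In many cohorts the date on which follow-up ended is reliable, while the reason it ended is confirmed only for a validation sample. The risk sets of the proportional hazards model \citep{cox1972} are then known, but some failure indicators are missing. A standard remedy is to replace each indicator by a predicted value plus an inverse-probability-weighted residual. If the prediction and the weight are learned on other folds of the data, one obtains the orthogonal validation-augmented Cox (OVAC) estimator of \citet{hait2026a}.

The main result of that paper, its Theorem 2, represents the estimator to first order as an average of independent terms. There are three apparent obstacles. The summands of the score share an empirical risk-set mean. They also share fitted nuisance functions. Finally, pseudo-events can be negative, so the criterion need not be concave. We show that one elementary calculation removes the first two obstacles, and that the third needs no argument beyond convergence of the score derivative.

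\subsection{Prior work on augmented Cox scores}

Augmented weighting goes back to \citet{robins1994}. \citet{liu2010} applied it to Cox regression with missing failure indicators, using parametric and kernel nuisance estimates, and \citet{hyun2012} treated missing causes of failure. The use of cross-fitting with product rates follows \citet{chernozhukov2018}. \citet{luo2022} developed a cross-fitted Cox estimator for the different problem of informative censoring.

Cox scores are usually linearized in one of two ways. \citet{andersen1982} write the score as a sum of integrals against orthogonal martingales; see also \citet{fleming1991}. The alternative is to expand the risk-set ratio, which also works under misspecification \citep{lin1989} and with nonpredictable sampling weights \citep{nan2013}.

The closest work is \citet{hait2026a}, which takes the second route and is, with its revision, the only source we know for a proof of this theorem. The revision \citep{hait2026b} restates the result as its Theorem 1, allows competing events, and assumes bounded covariates. It also reports a counterexample with normal covariates and a weighted rate condition for the unbounded case. The observation that the original covariate assumption was too broad is therefore Hait's. Our comparison of proofs refers to the August text; we have not examined the proofs in the revision.

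\subsection{Contribution and relation to existing arguments}

Our contribution is the proof. Its main step is a decomposition of the entire score remainder, including nuisance error, into terms that are orthogonal within folds at every sample size. Table~\ref{tab:compare} shows what this saves.

\begin{table}[htbp]
\centering
\caption{Steps in the two proofs. Both also use convergence of the score derivative.}
\label{tab:compare}
\small
\begin{tabularx}{\textwidth}{lXX}
\toprule
Task & \citet{hait2026a} & This paper\\
\midrule
Risk-set mean & Uniform root-$n$ rate from Donsker classes & Consistency, with no rate\\[3pt]
Fitted nuisances & Replacement lemma that uses this rate & Absorbed in the next step\\[3pt]
Score expansion & Change of denominator, V-statistic, symmetrization, Hoeffding projections, degenerate remainder & Second moment of an orthogonal sum\\[3pt]
Consistency & Conditional uniform law for the score, then separation of its zero & Read from the equation that gives the expansion\\
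\bottomrule
\end{tabularx}
\end{table}

Several ingredients are borrowed. The cancellation of compensators is that of \citet{andersen1982}, and our orthogonality calculation is an elementary version of their martingale argument, extended to cross-fitted signed jumps. The product form of the drift is the usual double-robustness identity, given as Proposition 1 in \citet{hait2026a}. Obtaining consistency from the derivative is in the spirit of \citet{foutz1977}; \citet{hjort2011} likewise avoid a separate consistency step when the criterion is convex. We prove what we use, and no result from these papers is assumed. Hait's statements on efficiency and validation design are separate results and are not treated.

Section 2 sets out the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the whole proof of the main theorem. Appendix B proves two complements on which that proof does not depend.

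\section{Statistical framework}

\subsection{Survival model and risk sets}

Each subject has a follow-up time $U\in[0,\tau]$, where $\tau<\infty$ is the study horizon, a failure indicator $\Delta$, and covariates $X\in\mathbb R^d$. Put $Y(t)=I(U\ge t)$ and $w=\exp(\beta_0^\top X)$, and let $\Lambda_0(t)=\int_0^t\lambda_0(u)\,du$ be the cumulative baseline hazard, finite on $[0,\tau]$. We use the Cox model only through the identity
\[
E\{\Delta h(U)\mid X\}=E\Big\{\int h(t)Y(t)w\,d\Lambda_0(t)\,\Big|\,X\Big\}
\quad\text{for bounded measurable }h.
\tag{1}
\]
Integrals without limits are over $[0,\tau]$. If the failure time has hazard $w\lambda_0$ and censoring is independent of it given $X$, both sides equal $\int h(t)\Pr(U\ge t\mid X)w\lambda_0(t)\,dt$. The same identity defines the cause-specific model, so competing events are covered.

Write $P$ for expectation over one observation with any fitted functions held fixed, and $P_n$ for the sample average. For $m=0,1,2$, let $s^{(m)}(t,\beta)=P\{Y(t)e^{\beta^\top X}X^{\otimes m}\}$, and define
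\[
\bar X=\frac{s^{(1)}}{s^{(0)}},\qquad
v=\frac{s^{(2)}}{s^{(0)}}-\bar X^{\otimes2},\qquad
J(\beta)=E\{\Delta v(U,\beta)\},\qquad I_0=J(\beta_0).
\tag{2}
\]
Replacing $P$ by $P_n$ gives $S_n^{(m)}$, $\bar X_n$, and $v_n$.

\subsection{Validation and the cross-fitted score}

A record $V$, containing $U$, $X$, and any error-prone label or auxiliary variables, is available for everyone. The indicator $\Delta$ is seen when $R=1$, so one observes $O=(V,R,R\Delta)$. Let $p_0(V)=E(\Delta\mid V)$ and $\pi_0(V)=E(R\mid V)$. The pseudo-event is
\[
D(p,\pi)=p(V)+\frac{R}{\pi(V)}\{\Delta-p(V)\},\qquad D_0=D(p_0,\pi_0).
\tag{3}
\]
The subjects are divided into $K$ folds independently of the data, and we treat the division as fixed. The estimates $(\hp_k,\hpi_k)$ use only observations outside fold $k$ and possibly independent random seeds. For $i$ in fold $k$, let $\tD_i$ be $D(\hp_k,\hpi_k)$ evaluated at $O_i$. The score is
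\[
\Un(\beta)=\frac1n\sum_{i=1}^n\tD_i\{X_i-\bar X_n(U_i,\beta)\}.
\tag{4}
\]
With $c(t)=X-\bar X(t,\beta_0)$, its linear term at $\beta_0$ will be the average of
\[
\xi_0(O)=D_0\,c(U)-w\int_0^Uc(t)\,d\Lambda_0(t).
\tag{5}
\]
The subtracted integral is the risk-set term $G_0$ of \citet{hait2026a}. For $i$ in fold $k$, define the bias of the pseudo-event, and the resulting drift of the score, by
\[
b_i=\Big\{1-\frac{\pi_0(V_i)}{\hpi_k(V_i)}\Big\}\{\hp_k(V_i)-p_0(V_i)\},\qquad
\rho_n=\frac1n\sum_{i=1}^nb_i\{X_i-\bar X_n(U_i,\beta_0)\}.
\tag{6}
\]

\section{Large-sample theory}

\subsection{Regularity conditions}

Let $B$ be a compact convex set with $\beta_0$ in its interior.
\begin{itemize}
\item (C1) The observations are i.i.d., (1) holds, and $\Pr(U=\tau\mid X)>0$ almost surely.
\item (C2) $E\{(1+\|X\|^2)(1+\sup_{\beta\in B}e^{\beta^\top X})\}<\infty$.
\item (C3) $I_0$ is positive definite.
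\item (C4) $R$ and $\Delta$ are independent given $V$, and $\pi_0\ge\varepsilon>0$.
\item (C5) $K$ is fixed. For each $k$, the bounds $0\le\hp_k\le1$ and $\hpi_k\ge\varepsilon/2$ hold with probability tending to one. The $L_2(P)$ errors $\|\hp_k-p_0\|_2$ and $\|\hpi_k-\pi_0\|_2$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$.
\end{itemize}
These conditions ask no more than (A1)--(A8) of \citet{hait2026a}. Condition (C2) holds for every $B$ when $X$ is bounded, and otherwise makes explicit the exponential moments left unspecified in (A3). We need no assumption on the sizes of the folds.

\subsection{Expansion of the score and the estimator}

\textbf{Lemma 1 (Score expansion).} Under (C1)--(C5), $\xi_0$ has mean zero and finite variance, and
\[
\Un(\beta_0)=P_n\xi_0+\rho_n+o_p(n^{-1/2}).
\tag{7}
\]

The idea is that the risk sets up to time $U_j$ would be the same if subject $j$ never left the study. On that interval the remainder of another subject in the same fold can be computed without the outcome of $j$. It is therefore an admissible function $h$ in (1), and the cross-moments vanish.

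\medskip\noindent
\textbf{Lemma 2 (Score derivative).} Under (C1)--(C5), $J$ is continuous and positive definite on $B$, and $J_n=-\partial\Un/\partial\beta^\top$ satisfies $\sup_{\beta\in B}\|J_n(\beta)-J(\beta)\|=o_p(1)$.

\medskip\noindent
\textbf{Theorem 1 (Asymptotic linearity).} Assume (C1)--(C5). Let $\hb$ satisfy $\Un(\hb)=o_p(n^{-1/2})$ and $\Pr(\hb\in B)\to1$. If $X$ is bounded, then
\[
\sqrt n(\hb-\beta_0)=I_0^{-1}\frac1{\sqrt n}\sum_{i=1}^n\xi_0(O_i)+o_p(1).
\tag{8}
\]
For general $X$, the expansion (8) holds if and only if $\rho_n=o_p(n^{-1/2})$.

\medskip
Equation (8) is the conclusion of Theorem 2 of \citet{hait2026a}. The central limit theorem immediately gives the following.

\medskip\noindent
\textbf{Corollary 1 (Normal limit).} Under (C1)--(C5), if (8) holds then $\sqrt n(\hb-\beta_0)\Rightarrow N_d\{0,\,I_0^{-1}E(\xi_0\xi_0^\top)I_0^{-1}\}$.

\subsection{Distant roots and unbounded covariates}

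Localization to $B$ is implicit in \citet{hait2026a}, where the estimator is defined as a consistent root and consistency is proved on a compact set. The printed theorem does not repeat this restriction, so we show that it can be dropped.

\medskip\noindent
\textbf{Proposition 1 (No distant roots).} Assume (C1)--(C5) with $X$ bounded. If $\hb\in\mathbb R^d$ satisfies $\Un(\hb)=o_p(1)$, then $\hb$ lies in a fixed ball with probability tending to one. Hence (8) holds for every $\hb$ with $\Un(\hb)=o_p(n^{-1/2})$.

\medskip
For unbounded $X$, the drift condition holds when $\hpi_k=\pi_0$, and more generally when
\[
\max_kP\{\|X\|\,|\hp_k-p_0|\,|\hpi_k-\pi_0|\}=o_p(n^{-1/2}).
\tag{9}
\]
\citet{hait2026b} reports that the unweighted product rate is insufficient for normal covariates. The next result shows that the same is true however light the tails. Thus no interpretation of the moment clause in the original (A3) makes its unbounded case valid.

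\medskip\noindent
\textbf{Proposition 2 (Moments cannot replace boundedness).} Let $X$ be any unbounded scalar variable satisfying (C2) with $\beta_0=0$. There are a model with this covariate and nuisance estimates satisfying (C1)--(C5), with $\Pr(U=\tau\mid X)$ constant, such that $\Un$ has a root in $B$ with probability tending to one and (8) fails for that root.

\section{Discussion}

The proof depends on the pseudo-event entering the score only at the subject's own exit time. It never weights a risk set, so its dependence on information collected after follow-up is harmless. The term $G_0$ needs no separate derivation, because it is the compensator supplied by (1). Negative pseudo-events and tied exit times, including the ties at $\tau$, need no special treatment.

Exact orthogonality does use the Cox model, which is a hypothesis of the theorem. For a misspecified model, or for estimators that put outcome-dependent weights inside the risk sets, expansions such as those of \citet{lin1989} and \citet{nan2013} remain appropriate.

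\appendix
\section{Complete proof of the main theorem}

Throughout, $C$ denotes a finite constant that does not depend on $n$ or on the subject.

\subsection{Preliminary facts}

\subsubsection{Consistency of the risk-set moments}

Let $g(O,\beta)$ be continuous in $\beta\in B$, with $\bar g=\sup_{\beta\in B}|g|$ integrable. Then
\[
\sup_{t\le\tau,\,\beta\in B}|(P_n-P)\{Y(t)g(O,\beta)\}|\to0\quad\text{almost surely}.
\tag{A.1}
\]
This is the classical Glivenko--Cantelli argument. Given $\eta>0$, choose $\delta$ so that $\omega=\sup_{\|\beta-\beta'\|\le\delta}|g(O,\beta)-g(O,\beta')|$ has mean below $\eta$. Choose a finite grid from $0$ to $\tau$ such that each $g_l=\bar g\,I(t_{l-1}<U<t_l)$ has mean below $\eta$. Rounding $t$ up to the grid and moving $\beta$ to a finite $\delta$-net changes $Y(t)g$ by at most $\omega+g_l$, with $l$ determined by $t$. The strong law for these finitely many functions bounds the upper limit in (A.1) by $4\eta$.

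By (C1) and (C2), the $s^{(m)}$ are bounded and continuous in $\beta$, and $s^{(0)}(t,\beta)\ge\min_Bs^{(0)}(\tau,\cdot)>0$. Hence $\bar X$ and $v$ are bounded and continuous in $\beta$, and (A.1) gives
\[
\sup_{t\le\tau,\,\beta\in B}\big(\|\bar X_n-\bar X\|+\|v_n-v\|\big)\to0\quad\text{almost surely}.
\tag{A.2}
\]

\subsubsection{Mean and size of the pseudo-events}

Clip $\hp_k$ to $[0,1]$ and $\hpi_k$ to $[\varepsilon/2,\infty)$. With probability tending to one this changes nothing, so we may assume these bounds always hold. Then $\tD_i$, $D_{0i}$, and $b_i$ are bounded by $C$.

Let $\mathcal F_i$ be generated by $X_i$, the seeds, and all observations other than $O_i$. Given $\mathcal F_i$, the fits for the fold $k$ containing $i$ are fixed, and $O_i$ has its conditional law given $X_i$. By (C4),
\[
E(\tD_i\mid\mathcal F_i,V_i)=\hp_k+\frac{\pi_0}{\hpi_k}(p_0-\hp_k)=p_0+b_i,\qquad
E(D_{0i}\mid\mathcal F_i,V_i)=p_0,
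\tag{A.3}
\]
with all functions evaluated at $V_i$. Condition (C5) gives
\[
\max_iE(|\tD_i-D_{0i}|+|b_i|)\to0,\qquad \frac1n\sum_i|b_i|=o_p(n^{-1/2}).
\tag{A.4}
\]
To see this, condition on the fits for fold $k$. The map (3) is Lipschitz on the clipped range, so the first variable has conditional mean at most $C\min(1,\|\hp_k-p_0\|_2+\|\hpi_k-\pi_0\|_2)$, and bounded convergence applies. By Cauchy--Schwarz, $|b_i|$ has conditional mean at most $C\|\hp_k-p_0\|_2\|\hpi_k-\pi_0\|_2$, and the conditional Markov inequality applies in each fold.

\subsection{Proof of Lemma 1}

\begin{proof}
Put $D_i^*=\tD_i-b_i$. With $\delta_u$ the point mass at $u$, define the signed measures
\[
dM_i=D_{0i}\,\delta_{U_i}-Y_iw_i\,d\Lambda_0,\qquad
dM_i^*=D_i^*\,\delta_{U_i}-Y_iw_i\,d\Lambda_0 .
\]
Both are carried by $[0,U_i]$. By (A.3), the weights $D_{0i}$ and $D_i^*$ have conditional mean $p_0(V_i)$, so either can replace $\Delta_i$ in (1). Therefore
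\[
E\Big(\int h\,dM_i\,\Big|\,\mathcal F_i\Big)=E\Big(\int h\,dM_i^*\,\Big|\,\mathcal F_i\Big)=0
\tag{A.5}
\]
whenever $h$ agrees on $[0,U_i]$ with an $\mathcal F_i$-measurable process with bounded paths.

Let $L=w\Lambda_0(U)$. Taking $h=1$ and $h=2w\Lambda_0$ in (1) gives $E(L\mid X)\le1$ and $E(L^2\mid X)=2E(\Delta L\mid X)\le2$. Since $\sup_t\|c_i(t)\|\le\|X_i\|+C$, both $\xi_0(O_i)=\int c_i\,dM_i$ and $F_i=1+\|X_i\|+L_i$ are square integrable. By (A.5), $E\xi_0=0$.

\smallskip
\emph{Step 1: the remainder.}
Let $r_n(t)=\bar X_n(t,\beta_0)-\bar X(t,\beta_0)$, reset to zero at any $t$ where it is undefined or has norm above one. By (A.2), $\|r_n\|_\infty\to0$ almost surely, and with probability tending to one no resetting occurs. Define
\[
\begin{aligned}
Z_i(t)&=\int_{[0,t]}(c_i-r_n)\,dM_i^*-\int_{[0,t]}c_i\,dM_i\\
&=(D_i^*-D_{0i})\,c_i(U_i)I(U_i\le t)-\int_{[0,t]}r_n\,dM_i^* .
\end{aligned}
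\tag{A.6}
\]
When no resetting occurs, $c_i-r_n=X_i-\bar X_n(\cdot,\beta_0)$, and so $\sum_iY_iw_i(c_i-r_n)=0$ at every $t$. Summing the first line of (A.6) then gives
\[
\frac1n\sum_iZ_i(\tau)=\Un(\beta_0)-\rho_n-P_n\xi_0 .
\]
It suffices to show that $E\|\sum_iZ_i(\tau)\|^2=o(n)$.

\smallskip
\emph{Step 2: each term is small.}
By the second line of (A.6), the total variation of $Z_i$ is at most $Ce_iF_i$, where $e_i=|D_i^*-D_{0i}|+\|r_n\|_\infty\le C$. By (A.4) and bounded convergence, $\max_iEe_i\to0$. For any $a>0$,
\[
E(e_i^2F_i^2)\le Ca^2Ee_i+CE\{F_1^2I(F_1>a)\}.
\]
Letting $n\to\infty$ and then $a\to\infty$ gives $\max_iE\|Z_i(\tau)\|^2\to0$.

\smallskip
\emph{Step 3: terms in one fold are orthogonal.}
Let $i\ne j$ belong to the same fold. Splitting $[0,\tau]^2$ into $\{s\le t\}$ and $\{s>t\}$ gives
\[
Z_i(\tau)^\top Z_j(\tau)=\int Z_i(t)^\top dZ_j(t)+\int Z_j(s-)^\top dZ_i(s),
\tag{A.7}
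\]
where $Z_j(0-)=0$. Both integrals are bounded by the integrable variable $CF_iF_j$. The first equals
\[
\int Z_i^\top(c_j-r_n)\,dM_j^*-\int Z_i^\top c_j\,dM_j .
\]
The value $r_n(t)$ depends on the data only through $(X_l,Y_l(t))_{l\le n}$. Recompute $r_n$, and from it $Z_i$, with $Y_j$ replaced by the constant $1$. Neither process changes on $[0,U_j]$. The recomputed processes have bounded paths. They are $\mathcal F_j$-measurable, because $D_i^*$ is built from $O_i$ and from fits that do not use the fold of $j$. Since $c_j$ is also $\mathcal F_j$-measurable, (A.5) shows that the first integral in (A.7) has mean zero. Exchanging $i$ and $j$, with left limits in the integrand, shows the same for the second.

\smallskip
Cauchy--Schwarz over the $K$ folds, followed by Steps 3 and 2, now yields
\[
E\Big\|\sum_iZ_i(\tau)\Big\|^2
\le K\sum_{k=1}^KE\Big\|\sum_{i\in\text{fold }k}Z_i(\tau)\Big\|^2
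=K\sum_iE\|Z_i(\tau)\|^2=o(n).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma 2}

\begin{proof}
Differentiating (4) gives $J_n(\beta)=n^{-1}\sum_i\tD_iv_n(U_i,\beta)$, while (A.3) gives $J(\beta)=P\{D_0v(U,\beta)\}$. Hence
\[
\|J_n(\beta)-J(\beta)\|\le C\sup\|v_n-v\|+\frac Cn\sum_i|\tD_i-D_{0i}|+\|(P_n-P)\{D_0v(U,\beta)\}\|.
\]
The three terms are $o_p(1)$ uniformly on $B$, by (A.2), (A.4), and (A.1) at $t=0$, respectively. Bounded convergence shows that $J$ is continuous.

The matrix $v(t,\beta)$ is the covariance of $X$ under the law proportional to $Y(t)e^{\beta^\top X}dP$. The null sets of this law do not depend on $\beta$, so neither does the kernel of $v(t,\beta)$. Thus $a^\top J(\beta)a=0$ implies $a^\top I_0a=0$, and $a=0$ by (C3).
\end{proof}

\subsection{Proof of Theorem 1}

\begin{proof}
Put $\bar J_n=\int_0^1J_n\{\beta_0+u(\hb-\beta_0)\}\,du$. By the fundamental theorem of calculus and Lemma 1,
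\[
\bar J_n(\hb-\beta_0)=\Un(\beta_0)-\Un(\hb)=P_n\xi_0+\rho_n+o_p(n^{-1/2}).
\tag{A.8}
\]
Here $P_n\xi_0=O_p(n^{-1/2})$ by Chebyshev's inequality. Since $\bar X_n$ is a convex combination of the $X_i$, (A.4) gives
\[
\|\rho_n\|\le2\max_i\|X_i\|\cdot o_p(n^{-1/2}).
\]
This is $o_p(n^{-1/2})$ for bounded $X$. In general it is $o_p(1)$, because $\max_i\|X_i\|^2\le\sum_i\|X_i\|^2=O_p(n)$.

By Lemma 2 and the compactness and convexity of $B$, the smallest eigenvalue of the symmetric matrix $\bar J_n$ exceeds a positive constant with probability tending to one. So (A.8) gives $\hb\to_p\beta_0$, and Lemma 2 then gives $\bar J_n\to_pI_0$. If $\rho_n=o_p(n^{-1/2})$, solving (A.8) yields (8). Conversely, substituting (8) into (A.8) yields $\rho_n=o_p(n^{-1/2})$.
\end{proof}

\section{Complements on the technical conditions}

\subsection{Proof of Proposition 1}

\begin{proof}
For a unit vector $\theta$, let $m(\theta)$ be the maximum of $\theta^\top x$ over the compact support of $X$. Put
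\[
\gamma=\min_{\|\theta\|=1}E[\Delta\{m(\theta)-\theta^\top X\}].
\]
Condition (C3) forces $\Lambda_0(\tau)>0$, so (1) and (C1) give $E(\Delta\mid X)>0$. If $\gamma$ were zero, some $\theta^\top X$ would be almost surely constant, contrary to (C3). Hence $\gamma>0$.

Fix $\eta>0$, and cover the support by finitely many open balls of radius $\eta$ centered in it. By (C1) there is $\kappa\in(0,1)$ such that, with probability tending to one, each ball contains the covariates of at least $\kappa n$ subjects with $U_i=\tau$. On this event, for every $t$, $\theta$, and $u>0$,
\[
f(u):=\log S_n^{(0)}(t,u\theta)\ge\log\kappa+u\{m(\theta)-2\eta\}.
\]
The function $f$ is convex and $f(0)\le0$. Therefore, for $u\ge u_0=\eta^{-1}\log(1/\kappa)$,
\[
m(\theta)\ge\theta^\top\bar X_n(t,u\theta)=f'(u)\ge f(u)/u\ge m(\theta)-3\eta .
\]
By (A.3) and (A.4), $n^{-1}\sum_i\tD_i(1,X_i)\to_pE\{\Delta(1,X)\}$. Consequently, uniformly in $\theta$ and $u\ge u_0$,
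\[
-\theta^\top\Un(u\theta)\ge\frac1n\sum_i\tD_i\{m(\theta)-\theta^\top X_i\}-3C\eta\ge\gamma-3C\eta-o_p(1),
\]
where $C$ bounds $|\tD_i|$. Take $\eta=\gamma/(9C)$. With probability tending to one, $\|\Un(\beta)\|\ge\gamma/2$ for all $\|\beta\|\ge u_0$, and so $\|\hb\|<u_0$. The last assertion follows from Theorem 1 with $B$ a large closed ball.
\end{proof}

\subsection{Sufficiency of the weighted rate}

By (A.2) and (A.4), $\|\rho_n\|\le n^{-1}\sum_i|b_i|\,\|X_i\|+o_p(n^{-1/2})$. Given the fits for its fold, each summand has mean at most $C$ times the left side of (9). Under (9), the conditional Markov inequality therefore gives $\rho_n=o_p(n^{-1/2})$.

\subsection{Proof of Proposition 2}

\begin{proof}
By symmetry we may suppose that $X$ is unbounded above. Let $T$ and $T'$ be standard exponential and $R$ Bernoulli$(1/2)$, with $X,T,T',R$ independent. Set $\tau=1$, $U=\min(T,T',1)$, $\Delta=I(U=T)$, and $V=(U,X)$. Then (C1)--(C4) hold with $\beta_0=0$, $p_0=I(U<1)/2$, $\pi_0=1/2$, and $\Pr(U=1\mid X)=e^{-2}$.

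Let $a_n\to\infty$ so slowly that $q_n=\Pr(X>a_n)\ge n^{-1/2}$ for large $n$. In every fold use the nonrandom fits
\[
\hp-p_0=\hpi-\pi_0=\gamma_nI(X>a_n),\qquad \gamma_n=(\sqrt n\,a_nq_n)^{-1/2}\le a_n^{-1/2}.
\]
For large $n$ both fits are probabilities. Their $L_2$ errors are equal, with product $\gamma_n^2q_n=n^{-1/2}/a_n$, so (C5) holds. Also $b_i\ge\gamma_n^2$ when $X_i>a_n$, and $b_i=0$ otherwise. By (A.2), $\sup_t|\bar X_n(t,0)|\le a_n/2$ with probability tending to one. On that event,
\[
\sqrt n\,\rho_n\ge\sqrt n\,\gamma_n^2\,\frac{a_n}2\,P_nI(X>a_n)=\frac{P_nI(X>a_n)}{2q_n}.
\]
The right side tends to $1/2$ in probability, because $nq_n\to\infty$.

The proof of Theorem 1 shows that $\Un(0)=o_p(1)$. With probability tending to one, Lemma 2 bounds the derivative of $\Un$ on $B$ by a negative constant, and the intermediate value theorem gives a root in $B$. By Theorem 1, this root does not satisfy (8).
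\end{proof}

\end{document}
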